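\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Negative association of eigenvalue spacings \\ and tests for the number of latent factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for the number of latent factors in short panels are built from the eigenvalue spacings of a small Gaussian matrix. Fortin, Gagliardini and Scaillet (2022) observe that the two spacings of a $3\times 3$ matrix in the Gaussian Orthogonal Ensemble tend to move in opposite directions. We ask whether this is a general law, and prove that it is. In every dimension and for every $\beta>0$, the spacings of the Hermite and circular $\beta$-ensembles are negatively associated, and so are those of the Laguerre and Jacobi ensembles with nonnegative exponents. Given any subset of the spacings, the others remain negatively associated and are stochastically decreasing in the given ones. As a consequence, with Gaussian errors, a sequential spacing test at level $\alpha$ selects $j$ or more spurious factors with asymptotic probability at most $\alpha^j$. With non-Gaussian errors, negative association can fail.
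\end{abstract}

\section{Introduction}

Many procedures for choosing the number of latent factors read it off the gaps between consecutive eigenvalues of a sample second-moment matrix. Onatski (2009, 2010) uses such spacings when both dimensions of the panel are large. Fortin, Gagliardini and Scaillet (2022), henceforth FGS, treat a large cross-section observed over a fixed number $T$ of periods. With $k$ factors and Gaussian errors, the rescaled spacings of the $T-k$ smallest eigenvalues converge to those of a matrix in the Gaussian Orthogonal Ensemble GOE($T-k$). For $T-k=3$, FGS plot the joint density of the two spacings and point out a negative association between them. This raises the question of how the spacings depend on each other in higher dimension, which matters as soon as several of them enter one decision.

A first strand of the random matrix literature studies covariances of spacings. Dyson conjectured a negative covariance, of order $\ell^{-2}$, at large lags $\ell$ in the bulk of the spectrum (see Odlyzko (1987)). Bohigas, Leb\oe uf and S\'anchez (2001) and Le Ca\"er, Male and Delannay (2007) give approximations and simulations. Riser, Tian and Kanzieper (2023) obtain a large-lag expansion in the unitary case, and Tian, Riser and Kanzieper (2026) study related sum rules. A second strand proves inequalities that hold in every dimension. The ordered eigenvalues are \emph{positively} associated (Dykstra and Hewett (1978)). Single spacings have log-concave laws (Johnston (2026)). In the unitary case, the numbers of eigenvalues in disjoint fixed sets are negatively dependent (Ben Arous and Bourgade (2013), Ghosh (2015)). That last property rests on determinantal formulas, and a spacing is not a monotone function of such counts. We are not aware of any published result on negative association of the spacings beyond the elementary case of two spacings.

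This paper proves that the whole vector of spacings is negatively associated in the sense of Joag-Dev and Proschan (1983). Any two increasing functions of disjoint groups of spacings have a nonpositive covariance. The result covers the four classical families of $\beta$-ensembles, for every $\beta>0$ and every dimension. It persists after conditioning on any subset of the spacings, and it comes with negative regression with respect to every subset. These properties concern the entire joint law and are much stronger than sign restrictions on a covariance matrix.

The proof has two parts. First, for points on a circle, we show that the effect of shrinking one spacing can be realized by a motion that widens all the others. The velocity field solves a Poisson equation, as in the Helffer--Sj\"ostrand representation used by Erd\H{o}s and Yau (2015). The new step is a change of variable in which this equation has a convex solution. We draw here on known ideas about preservation of convexity by diffusions (Janson and Tysk (2004)) and by order-preserving flows (Keller-Ressel, Mayerhofer and Smirnov (2010)), and on the gap comparison for Dyson Brownian motion of Mangoubi and Vishnoi (2023). Second, we pass from one spacing to arbitrary groups by a continuous version of the argument of Feder and Mihail (1992) for binary variables. Their induction is replaced by an extremal argument, in the spirit of localization methods (Wojtaszczyk (2009), Eldan (2013)).

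The paper is organized as follows. Section 2 recalls the limit law in short panels and states the problem. Section 3 contains the main theorem and its proof. Section 4 derives consequences for tests on the number of factors. Section 5 treats non-Gaussian errors, and Section 6 concludes. The Appendix constructs the velocity field.

\section{A dependence problem for eigenvalue spacings}

\subsection{The limit law in short panels}

Consider the model $y_i=Fb_i+\varepsilon_i$, $i=1,\dots,n$, where $F$ is a $T\times k$ matrix of strong factors and $T$ is fixed. The errors $\varepsilon_{i,t}$ are centered, independent across $i$ and $t$, and identically distributed across $t$, with variance $\sigma_i^2$. Let $\hat V_y=\frac1n\sum_i y_iy_i'$ and $d=T-k$, and write $\delta_j(\cdot)$ for the $j$th largest eigenvalue. Under regularity conditions, FGS (Section 4.3.1) show that, jointly for $j=1,\dots,d-1$,
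\begin{equation}\label{limit}
\sqrt n\,[\delta_{k+j}(\hat V_y)-\delta_{k+j+1}(\hat V_y)]\ \Rightarrow\ \delta_j(Z^*)-\delta_{j+1}(Z^*),\qquad Z^*=Q'ZQ .
\end{equation}
The columns of $Q$ form an orthonormal basis of the orthogonal complement of the range of $F$. The symmetric matrix $Z$ has independent centered Gaussian entries on and above the diagonal. Their variance is $q=\lim\frac1n\sum_i\sigma_i^4$ off the diagonal and $\eta=\lim\frac1n\sum_iV[\varepsilon_{i,t}^2]$ on it. For Gaussian errors we have $\eta=2q$, and $Z^*/\sqrt q$ is in GOE($d$).

\subsection{Negative association}

For a vector $s$ and an index set $A$, let $s_A=(s_a)_{a\in A}$. Throughout, ``increasing'' and ``decreasing'' are meant weakly and coordinatewise. A random vector $s$ is \emph{negatively associated} (NA) if
\[
\Cov\big(f(s_A),g(s_B)\big)\le0
\]
for all disjoint $A,B$ and all increasing $f,g$ with finite second moments. By a standard approximation, it suffices to check bounded continuous $f,g$. Hence NA is inherited by subvectors and by weak limits. It implies (Joag-Dev and Proschan (1983))
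\begin{equation}\label{orthant}
P[s_a\le u_a,\ a\in A]\le\prod_{a\in A}P[s_a\le u_a],\qquad
P[s_a> u_a,\ a\in A]\le\prod_{a\in A}P[s_a> u_a].
\end{equation}

The two spacings of GOE(3) have a density proportional to $s_1s_2(s_1+s_2)e^{-(s_1^2+s_2^2+s_1s_2)/6}$. Its logarithm has a negative cross derivative, which gives NA for two variables. The cross derivatives remain negative in higher dimension, but this is no longer enough. For instance, the Gaussian density proportional to $e^{-(s_1^2+s_2^2+s_3^2+s_1s_2+s_2s_3)}$ has nonpositive cross derivatives, and yet $\Cov(s_1,s_3)>0$.

\section{Negative association in $\beta$-ensembles}

\subsection{Main result}

Let $\beta>0$ and $d\ge2$. The three ensembles on the line have a density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^\beta\prod_i\omega(\lambda_i)$ on $\lambda_1>\dots>\lambda_d$, and their spacings are $s_j=\lambda_j-\lambda_{j+1}$.
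\begin{itemize}
\item \emph{Hermite:} $\omega(\lambda)=e^{-\lambda^2/2}$ on $\R$, and $s=(s_1,\dots,s_{d-1})$. Up to scale, $\beta=1$ is GOE($d$).
\item \emph{Laguerre:} $\omega(\lambda)=\lambda^\nu e^{-\lambda}$ on $(0,\infty)$ with $\nu\ge0$, and $s=(s_1,\dots,s_d)$ with $\lambda_{d+1}=0$.
\item \emph{Jacobi:} $\omega(\lambda)=\lambda^\nu(1-\lambda)^{\nu'}$ on $(0,1)$ with $\nu,\nu'\ge0$, and $s=(s_0,\dots,s_d)$ with $\lambda_0=1$, $\lambda_{d+1}=0$.
\end{itemize}
For the \emph{circular} ensemble, we put $N\ge2$ points on a circle of length $\pi$ and read their spacings starting from a point chosen at random. On the simplex $\Delta_N=\{s\in[0,\infty)^N:\sum_as_a=\pi\}$, their density is proportional to
\begin{equation}\label{circ}
\prod_{0\le i<j\le N-1}\sin^\beta(\theta_j-\theta_i),\qquad \theta_j-\theta_i=s_{i+1}+\dots+s_j .
\end{equation}

A \emph{tilt} of any of these laws is obtained by multiplying its density by
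\begin{equation}\label{tilt}
\prod_as_a^{\gamma_a}e^{c_as_a},\qquad\gamma_a\ge0,\quad c_a\le0,
\end{equation}
and normalizing. On a simplex the $c_a$ may be arbitrary real numbers, since adding a common constant to them changes nothing. Conditional laws are always those given by the densities.

\begin{theorem}\label{main}
Let $s$ be the vector of spacings of a Hermite, Laguerre, Jacobi or circular ensemble as above, or let $s$ follow any tilt of such a law. Let $C$ be a proper subset of the indices. Then:
\begin{itemize}
\item[(i)] $s$ is negatively associated;
\item[(ii)] the conditional law of $s_{C^c}$ given $s_C=z$ is negatively associated;
\item[(iii)] this conditional law is stochastically decreasing in $z$.
\end{itemize}
Here $z$ ranges over the interior of the support of $s_C$.
\end{theorem}

Property (iii) is negative regression in the sense of Dubhashi and Ranjan (1998). The condition $\nu\ge0$ cannot be dropped. For the Laguerre ensemble with $d=2$, the log-density of $s$ has cross derivative $-\nu/(s_1+s_2)^2$, so the spacings are positively correlated when $-1<\nu<0$.

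Since NA passes to weak limits, (i) also holds for every limit of linearly rescaled spacings as the dimension grows. This includes bulk limits, and the spacings of the joint Tracy--Widom laws at the edge (Ram\'irez, Rider and Vir\'ag (2011)), which underlie the test of Onatski (2009).

\subsection{Conditioning on one spacing}

We start on the circle. The next result is proved in the Appendix.

\begin{theorem}\label{one}
Let $s$ follow a tilt of (\ref{circ}), and let $g$ be a smooth increasing function of $(s_j)_{j\ne a}$. Then $z\mapsto E[g\mid s_a=z]$ is decreasing on $(0,\pi)$.
\end{theorem}

Fix $N$ and $\beta$, and let $\mathcal M$ be the weak closure of the set of all tilts of (\ref{circ}). It is a compact set of probability measures on $\Delta_N$, with two properties.
\begin{itemize}
\item[(M1)] If $\mu\in\mathcal M$ and $g$ is a continuous increasing function of $(s_j)_{j\neq a}$, then $\Cov_\mu(g,s_a)\le0$.
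\item[(M2)] If $\mu\in\mathcal M$, then the law proportional to $e^{ts_a}\mu$ is in $\mathcal M$ for every real $t$. So is the law proportional to $s_a\mu$, provided $E_\mu[s_a]>0$.
\end{itemize}
For a tilt and a smooth $g$, (M1) follows from Theorem \ref{one} and Chebyshev's covariance inequality. It extends to continuous $g$ by mollification. For tilts, (M2) holds by definition. Both properties pass to weak limits because $\Delta_N$ is compact.

\subsection{From one spacing to groups of spacings}

\begin{proposition}\label{FM}
Every $\mu\in\mathcal M$ is negatively associated.
\end{proposition}

\begin{proof}
Let $f$ and $g$ be continuous increasing functions of $s_A$ and $s_B$, with $A$ and $B$ disjoint. Fix $\epsilon>0$, and let $\mu$ maximize over $\mathcal M$ the continuous functional
\[
J(\mu)=\Cov_\mu(f,g)+\epsilon\sum_{j=1}^N\big(E_\mu[s_j]\big)^2 .
\]
We claim that the set $A'=\{a\in A:V_\mu[s_a]>0\}$ is empty.

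Suppose that it is not. The spacings have a constant sum, so $\sum_a\Cov_\mu(f,s_a)=0$. The terms with $a\notin A$ are nonpositive by (M1), and those with $a\in A\setminus A'$ vanish. Hence some $a\in A'$ satisfies $\Cov_\mu(f,s_a)\ge0$. Since $a\notin B$, we also have $\Cov_\mu(g,s_a)\le0$.

For a signed measure $\rho$ of total mass zero, we can write $J(\mu+\rho)=J(\mu)+J_1(\rho)+J_2(\rho)$, where $J_1$ is linear and
\[
J_2(\rho)=-\int f\,d\rho\int g\,d\rho+\epsilon\sum_j\Big(\int s_j\,d\rho\Big)^2 .
\]
Take $\rho=(s_a-E_\mu[s_a])\mu$. This is the derivative at $t=0$ of the law proportional to $e^{ts_a}\mu$. By (M2) and maximality, $J_1(\rho)=0$. Next, $E_\mu[s_a]>0$, and $\mu^+=\mu+\rho/E_\mu[s_a]$ is the law proportional to $s_a\mu$. Thus $\mu^+\in\mathcal M$, and
\[
J(\mu^+)-J(\mu)=\frac{-\Cov_\mu(f,s_a)\Cov_\mu(g,s_a)+\epsilon\sum_j\Cov_\mu(s_j,s_a)^2}{(E_\mu[s_a])^2}>0 .
\]
This contradicts maximality and proves the claim.

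Therefore $f$ is $\mu$-almost surely constant, and $J(\mu)\le\epsilon\pi^2$. Every $\mu'\in\mathcal M$ then satisfies $\Cov_{\mu'}(f,g)\le J(\mu')\le\epsilon\pi^2$. Let $\epsilon\to0$.
\end{proof}

\subsection{Unequal charges and conditioning}

For charges $e_0,\dots,e_{N-1}>0$, call \emph{charged circular law} the law on $\Delta_N$ with density proportional to $\prod_{i<j}\sin(\theta_j-\theta_i)^{e_ie_j}$.

\begin{proposition}\label{charged}
Every tilt of a charged circular law is negatively associated.
\end{proposition}

\begin{proof}
Suppose first that $e_i=n_i\sqrt{\beta'}$ for positive integers $n_i$ and some $\beta'>0$. Take the law (\ref{circ}) with $\sum_in_i$ points and exponent $\beta'$, and group the points into consecutive clusters of sizes $n_0,\dots,n_{N-1}$. Apply the given tilt to the $N$ spacings between clusters, and the factor $e^{-Ms_a}$ to each spacing inside a cluster. By Proposition \ref{FM}, the spacings between clusters are NA.

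Write the inner spacings as $t_a/M$, and multiply each sine within a cluster by $M$. The resulting unnormalized density is bounded, uniformly in $M$, by a polynomial in $t$ times $e^{-\sum_at_a}$. As $M\to\infty$, it converges to the product of an integrable function of $t$ and the tilted charged density. By dominated convergence, the spacings between clusters converge in law to the tilted charged law, which is therefore NA. General charges are limits of rational ones, and dominated convergence applies again.
\end{proof}

\begin{lemma}\label{pin}
Consider a charged circular law or one of the ensembles on the line. If all its tilts are negatively associated, then they all satisfy (ii) and (iii) of Theorem \ref{main}.
\end{lemma}

\begin{proof}
Fix a tilt $P$. Let $P_{M,z}$ be its further tilt by $\prod_{a\in C}(s_ae^{-s_a/z_a})^M$. This factor has a unique maximum at $s_C=z$ and vanishes at infinity, so $s_C\to z$ in $P_{M,z}$-probability as $M\to\infty$. The conditional law of $s_{C^c}$ given $s_C$ is the same under $P$ and $P_{M,z}$. By dominated convergence in the explicit densities, it is weakly continuous in $s_C$ at $z$. Hence the law of $s_{C^c}$ under $P_{M,z}$ converges to its conditional law under $P$ given $s_C=z$. This proves (ii).

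Let $g$ be a bounded continuous increasing function of $s_{C^c}$, and let $a\in C$. By NA, with moments taken under $P_{M,z}$,
\[
\frac{\partial}{\partial z_a}E[g]=\frac{M}{z_a^2}\,\Cov(g,s_a)\le0 .
\]
Letting $M\to\infty$ gives (iii).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{pin}, it is enough to prove (i) for all tilts. The circular case is Proposition \ref{FM}. We obtain the others as limits of tilted charged laws with $\theta_0=0$. In each case, the required factor (\ref{tilt}) is imposed on the rescaled spacings, and this is again a tilt on the circle. We may assume $\nu,\nu'>0$, since zero exponents follow by a further limit.

\emph{Hermite.} Give $\theta_0$ the charge $M/\sqrt\beta$, and give $\theta_1,\dots,\theta_d$ the charge $\sqrt\beta$. Apart from the tilt, the variables $\lambda_i=\sqrt M(\pi/2-\theta_i)$ have a density proportional to
\[
\prod_{i<j}\Big(\sqrt M\sin\frac{\lambda_i-\lambda_j}{\sqrt M}\Big)^{\beta}\prod_i\cos^M\frac{\lambda_i}{\sqrt M},\qquad|\lambda_i|<\frac{\pi\sqrt M}2 .
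\]
We have $\sin u\le u$ for $u\ge0$, and $\cos u\le e^{-u^2/2}$ for $|u|<\pi/2$. So this function is dominated by the unnormalized Hermite density, to which it converges as $M\to\infty$.

\emph{Laguerre.} Give $\theta_0$ the charge $\nu/\sqrt\beta$, and give $\theta_1,\dots,\theta_d$ the charge $\sqrt\beta$. Multiply the density by $\exp(-M\sum_i\theta_i)$, which is a tilt because $\sum_i\theta_i$ is linear in the spacings. Set $\lambda_{d+1-i}=M\theta_i$. Since $M\sin(u/M)\le u$ and $M\sin(u/M)\to u$, the unnormalized density converges to the Laguerre one and is dominated by it.

\emph{Jacobi.} Use the same charges and add a last point $\theta_{d+1}$ with charge $\nu'/\sqrt\beta$. Condition on $\theta_{d+1}=L$, that is, on the value $\pi-L$ of the last spacing. The other spacings are NA by Proposition \ref{charged} and Lemma \ref{pin}. Set $\lambda_{d+1-i}=\theta_i/L$, and let $L\to0$. The same domination gives the Jacobi law.

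In each case, the spacings of the $\lambda_i$ are a positive multiple of an NA vector, so their limit is NA. \qed

\section{Implications for tests on the number of factors}

We now return to the panel, under the following condition.

\begin{assumption}\label{gauss}
The convergence (\ref{limit}) holds with $Z^*/\sqrt q$ in GOE($d$), $d=T-k\ge2$, and $\hat q$ is a consistent estimator of $q$.\footnote{With Gaussian errors and bounded loadings and variances, one can take $\hat q=\frac1{3n}\sum_i(\hat u'y_i)^4$, where $\hat u$ is a unit eigenvector for $\delta_T(\hat V_y)$. This choice does not use $k$. It is consistent because $F'\hat u\to0$ in probability and the law of large numbers for fourth moments is uniform over unit vectors.}
\end{assumption}

Let $D_r=\sqrt{n/\hat q}\,[\delta_r(\hat V_y)-\delta_{r+1}(\hat V_y)]$, and let $s_j^{(d)}$ denote the $j$th spacing of GOE($d$). By Theorem \ref{main}, the vector $(D_{k+1},\dots,D_{T-1})$ has an NA limit, with continuous marginals. When $k=0$ and the errors are i.i.d.\ Gaussian, the spacings of $\hat V_y$ are NA for every $n>T$. Indeed, the eigenvalues then form a rescaled Laguerre ensemble with $\beta=1$ and $\nu=(n-T-1)/2$.

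\subsection{Combining the spacings}

Let $p_j$ be the upper-tail p-value of $D_{k+j}$ under the law of $s_j^{(d)}$. The limits of $p_1,\dots,p_{d-1}$ are uniform and NA.

\begin{proposition}\label{combine}
Let Assumption \ref{gauss} hold, and let $\alpha_1,\dots,\alpha_{d-1}\ge0$ have sum $\alpha<1$. Then
\[
1-e^{-\alpha}\ \le\ 1-\prod_j(1-\alpha_j)\ \le\ \lim_{n\to\infty}P[\,p_j\le\alpha_j\text{ for some }j\,]\ \le\ \alpha .
\]
\end{proposition}

\begin{proof}
The first bound follows from $1-u\le e^{-u}$, the second from (\ref{orthant}), and the third is the union bound.
\end{proof}

A $5\%$ Bonferroni test on the spacings thus has asymptotic size between $4.87\%$ and $5\%$, whatever $T$, $k$ and the weights. General results on NA vectors apply as well. By Theorem 2 of Chi, Ramdas and Wang (2024), the Simes combination of the $p_j$ has asymptotic size at most $\alpha+2\alpha^2+6\alpha^3$ for $\alpha\le0.1$. The statistic $\mathscr S(k)=\delta_{k+1}(\hat V_y)-\delta_T(\hat V_y)$ of FGS, multiplied by $\sqrt{n/q}$, converges to $\sum_js_j^{(d)}$. By Shao (2000), this limit is smaller in convex order than a sum of independent variables with the same marginals.

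\subsection{Sequential selection of the number of factors}

Let $\kappa_r$ be the $(1-\alpha)$-quantile of $s_1^{(r)}$. Testing one spacing at a time yields the estimator
\[
\hat k=\min\{r\in\{0,\dots,T-2\}:D_{r+1}\le\kappa_{T-r}\},
\]
with $\hat k=T-1$ if the set is empty. The level of the test bounds the asymptotic probability of $\hat k>k$ by $\alpha$. It says nothing about how far $\hat k$ overshoots after a first false rejection. Negative association controls the overshoot.

\begin{proposition}\label{seq}
Under Assumption \ref{gauss}, we have $\limsup_{n\to\infty}P[\hat k\ge k+j]\le\alpha^j$ for every $j\ge1$.
\end{proposition}

\begin{proof}
We may assume $j\le d-1$. The event requires $D_{k+l}>\kappa_{d-l+1}$ for $l=1,\dots,j$. By Theorem \ref{main} and (\ref{orthant}), its limiting probability is at most $\prod_{l=1}^jP[s_l^{(d)}>\kappa_{d-l+1}]$.

Lemma 2.3 of Mangoubi and Vishnoi (2023) states that two Dyson Brownian motions driven by the same noise keep their spacings ordered if these are ordered initially. Thus, for $G$ in GOE($d$) and $t\ge0$, the $l$th spacing of $G$ is stochastically smaller than that of $G+t\,\mathrm{diag}(I_{l-1},0)$. As $t\to\infty$, the latter converges to the first spacing of the lower-right block of $G$, which is in GOE($d-l+1$). Each factor in the product is therefore at most $\alpha$.
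\end{proof}

At the $5\%$ level, two or more spurious factors have asymptotic probability at most $0.25\%$. The expected number of spurious factors is asymptotically at most $\alpha/(1-\alpha)$, whatever $T$.

\section{Non-Gaussian errors}

When $\eta\ne2q$, the law of $Z^*$ in (\ref{limit}) depends on the factor path, and the conclusion of Theorem \ref{main} can fail already for $d=3$. This happens both with light tails and with heavy tails.

\begin{proposition}
The two spacings of $Z^*$ are not negatively associated in either of the following cases:
\begin{itemize}
\item[(i)] $T=3$, $k=0$, and $\eta/q$ is small enough;
\item[(ii)] $T=4$, $k=1$, the factor is constant over time, and $\eta/q$ is large enough.
\end{itemize}
\end{proposition}

\begin{proof}
Let $W$ be a symmetric $3\times3$ matrix with zero diagonal and independent $N(0,1)$ entries above it. Let $s_1,s_2$ be its spacings. If all $|W_{ij}|\le u/4$, then both spacings are at most $u$. Hence $P[s_1\le u,s_2\le u]\ge Ku^3$ for small $u>0$ and some $K>0$.

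Now suppose only that $s_1\le u$. The spectral decomposition gives $W=\delta_2I_3+s_1\xi\xi'-\zeta\zeta'$, with $\delta_2=\delta_2(W)$ and $\Vert\xi\Vert=1$. Since the diagonal is zero, every $\zeta_i^2$ lies in $[\delta_2,\delta_2+u]$, and so does every $|\zeta_i\zeta_j|$. Therefore $|W_{12}|$, $|W_{13}|$ and $|W_{23}|$ all lie in $[\delta_2-u,\delta_2+2u]$. The last two are then within $3u$ of the first, so $P[s_1\le u]=O(u^2)$. The symmetry $W\mapsto-W$ gives the same bound for $s_2$. Thus (\ref{orthant}) fails for small $u$, and the spacings of $W$ are not NA.

In case (i), $Z^*/\sqrt q\Rightarrow W$ as $\eta/q\to0$. In case (ii), take for the columns of $Q$ the vectors $\frac12(1,1,-1,-1)'$, $\frac12(1,-1,1,-1)'$ and $\frac12(1,-1,-1,1)'$. As $\eta/q\to\infty$, we have $Z^*/\sqrt\eta\Rightarrow Q'\mathrm{diag}(g)Q$ with $g\sim N(0,I_4)$. This matrix has equal diagonal entries, and independent $N(0,1/4)$ entries above the diagonal. Its spacings are distributed as those of $W/2$. Since NA passes to weak limits, both claims follow.
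\end{proof}

\section{Concluding remarks}

The dependence that FGS observe between two spacings is an instance of a general property. The spacings of the classical $\beta$-ensembles are negatively associated and satisfy negative regression, in every dimension and for every $\beta>0$. In short panels with Gaussian errors, this yields dimension-free bounds for combined and sequential spacing tests. We leave two questions open. The first is whether negative association survives under the local alternatives of FGS, where a rank-one matrix is added to $Z^*$. The second is to describe all factor paths and ratios $\eta/q$ for which it holds.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Ben Arous, G., and Bourgade, P., 2013. Extreme gaps between eigenvalues of random matrices. Annals of Probability, 41, 2648-2681.

Bohigas, O., Leb\oe uf, P., and S\'anchez, M. J., 2001. Spectral spacing correlations for chaotic and disordered systems. Foundations of Physics, 31, 489-517.

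Chi, Z., Ramdas, A., and Wang, R., 2024. Multiple testing under negative dependence. arXiv:2212.09706.

Dubhashi, D., and Ranjan, D., 1998. Balls and bins: a study in negative dependence. Random Structures and Algorithms, 13, 99-124.

Dykstra, R., and Hewett, J., 1978. Positive dependence of the roots of a Wishart matrix. Annals of Statistics, 6, 235-238.

Eldan, R., 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geometric and Functional Analysis, 23, 532-569.

Erd\H{o}s, L., and Yau, H.-T., 2015. Gap universality of generalized Wigner and $\beta$-ensembles. Journal of the European Mathematical Society, 17, 1927-2036.

Feder, T., and Mihail, M., 1992. Balanced matroids. Proceedings of the 24th ACM Symposium on Theory of Computing, 26-38.

Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2022. Eigenvalue tests for the number of latent factors in short panels. arXiv:2210.16042.

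Ghosh, S., 2015. Determinantal processes and completeness of random exponentials: the critical case. Probability Theory and Related Fields, 163, 643-665.

Janson, S., and Tysk, J., 2004. Preservation of convexity of solutions to parabolic equations. Journal of Differential Equations, 206, 182-226.

Joag-Dev, K., and Proschan, F., 1983. Negative association of random variables with applications. Annals of Statistics, 11, 286-295.

Johnston, S. G. G., 2026. Log-concavity and concentration bounds for $\beta$-ensemble gaps. arXiv:2601.04869.

Keller-Ressel, M., Mayerhofer, E., and Smirnov, A., 2010. On convexity of solutions of ordinary differential equations. Journal of Mathematical Analysis and Applications, 368, 247-253.

Le Ca\"er, G., Male, C., and Delannay, R., 2007. Nearest-neighbour spacing distributions of the $\beta$-Hermite ensemble of random matrices. Physica A, 383, 190-208.

Mangoubi, O., and Vishnoi, N., 2023. Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations. Conference on Learning Theory. arXiv:2306.16648.

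Odlyzko, A., 1987. On the distribution of spacings between zeros of the zeta function. Mathematics of Computation, 48, 273-308.

Onatski, A., 2009. Testing hypotheses about the number of factors in large factor models. Econometrica, 77, 1447-1479.

Onatski, A., 2010. Determining the number of factors from empirical distribution of eigenvalues. Review of Economics and Statistics, 92, 1004-1016.

Ram\'irez, J., Rider, B., and Vir\'ag, B., 2011. Beta ensembles, stochastic Airy spectrum, and a diffusion. Journal of the American Mathematical Society, 24, 919-944.

Riser, R., Tian, P., and Kanzieper, E., 2023. Power spectra and autocovariances of level spacings beyond the Dyson conjecture. Physical Review E, 107, L032201.

Shao, Q.-M., 2000. A comparison theorem on moment inequalities between negatively associated and independent random variables. Journal of Theoretical Probability, 13, 343-356.

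Tian, P., Riser, R., and Kanzieper, E., 2026. On the asymptotic duality of spectral variances in random matrix theory and the ``1/6'' formula. arXiv:2604.17150.

Wojtaszczyk, J. O., 2009. A simpler proof of the negative association property for absolute values of measures tied to generalized Orlicz balls. arXiv:0909.4142.

\endgroup

\section*{Appendix: Proof of Theorem \ref{one}}
\setcounter{equation}{0}\def\theequation{A.\arabic{equation}}

The product (\ref{circ}) is invariant under cyclic shifts of $s$, because $\sin(\pi-u)=\sin u$. We may therefore take $a=N$. The case $N=2$ is trivial, so let $m=N-2\ge1$. Given $s_N$, place the points so that
\[
0<\theta_0<\theta_1<\dots<\theta_{m+1}<\pi,\qquad s_j=\theta_j-\theta_{j-1},\qquad\theta_{m+1}-\theta_0=\pi-s_N .
\]
The end points $\theta_0$ and $\theta_{m+1}$ are fixed. The free points $(\theta_1,\dots,\theta_m)$ range over an open simplex $\Theta$, with a density proportional to
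\[
w=\prod_{0\le i<j\le m+1}\sin^\beta(\theta_j-\theta_i)\prod_{j=1}^{m+1}s_j^{\gamma_j}e^{c_js_j}.
\]
For $0\le i<j\le m+1$, define the pair forces
\[
P_{ij}=\beta\cot(\theta_j-\theta_i)+1\{j=i+1\}\Big(\frac{\gamma_j}{s_j}+c_j\Big).
\]
Then $H_j:=\partial\log w/\partial\theta_j=\sum_{i<j}P_{ij}-\sum_{l>j}P_{jl}$. The weight $w$ is bounded by a constant times the $\beta$th power of the distance to the boundary of $\Theta$. Also, $H_{m+1}w=O(s_{m+1}^{\beta-1})$ is integrable. Let
\[
\mathcal K=\{v\in\R^m:0\le v_1\le\dots\le v_m\le1\}.
\]

\begin{lemma}\label{field}
There are a measurable map $v:\Theta\to\mathcal K$ and a constant $\chi$ such that, for every smooth function $g$ on $\R^m$,
\begin{equation}\label{transport}
\int_\Theta gH_{m+1}w\,d\theta=\int_\Theta\sum_{i=1}^mv_i\frac{\partial g}{\partial\theta_i}\,w\,d\theta+\chi\int_\Theta gw\,d\theta .
\end{equation}
\end{lemma}

We first deduce Theorem \ref{one}. Keep $\theta_0$ fixed, and view $I_g=\int_\Theta gw\,d\theta$ as a function of $\theta_{m+1}$. Extend $w$ by zero for $\theta_{m+1}\le\theta_m$. The extension is absolutely continuous in $\theta_{m+1}$, and its derivative is integrable by the bound above. By Fubini's theorem, $I_g$ is locally absolutely continuous, and almost everywhere
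\[
I_g'=\int_\Theta\Big(\frac{\partial g}{\partial\theta_{m+1}}+gH_{m+1}\Big)w\,d\theta .
\]
Put $v_0=0$ and $v_{m+1}=1$. Applying (\ref{transport}) to $g$ and to the constant $1$ gives
\[
\Big(\frac{I_g}{I_1}\Big)'=\frac1{I_1}\int_\Theta\sum_{i=1}^{m+1}v_i\frac{\partial g}{\partial\theta_i}\,w\,d\theta
=\frac1{I_1}\int_\Theta\sum_{j=1}^{m+1}(v_j-v_{j-1})\frac{\partial g}{\partial s_j}\,w\,d\theta\ \ge0 .
\]
Raising $\theta_{m+1}$ lowers $s_N$, and $\theta_0$ can be taken arbitrarily small. Hence $E[g\mid s_N]$ is decreasing on $(0,\pi)$. It remains to prove the lemma.

\subsection*{Step 1: A convex change of variable}

Let $x_i=-\cot\theta_i$, so that $dx_i/d\theta_i=1+x_i^2$. The set $\Theta$ becomes the bounded open convex set $\mathcal X=\{x\in\R^m:x_0<x_1<\dots<x_m<x_{m+1}\}$. For $i<j$, we have
\begin{equation}\label{cot}
\cot(\theta_j-\theta_i)=\frac{1+x_ix_j}{x_j-x_i}=x_i+\frac{1+x_i^2}{x_j-x_i}.
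\end{equation}
This is a convex function of $(x_i,x_j)$, because $(u,t)\mapsto(1+u^2)/t$ is convex for $t>0$. Moreover, for $u\in(0,\pi)$, the derivative of $1/u$ with respect to $\cot u$ is $(\sin u/u)^2$. It is positive and increases with $\cot u$. So $1/s_j$ is a convex increasing function of $\cot s_j$. It follows that \emph{every $P_{ij}$ is convex on $\mathcal X$}.

From now on, $\partial_i$ means $\partial/\partial x_i$. We look for $v=\nabla\psi$, where $\psi$ solves in the sense of distributions
\begin{equation}\label{poisson}
\sum_{i=1}^m(1+x_i^2)\,\partial_i^2\psi+\sum_{i=1}^mH_i\,\partial_i\psi+H_{m+1}=\chi .
\end{equation}
Let $\mathcal C$ be the set of convex functions on $\mathcal X$ whose gradient lies in $\mathcal K$ almost everywhere. As $\mathcal K$ is closed and convex, all their subgradients lie in $\mathcal K$.

A second description of $\mathcal C$ will be useful. For $R\in\R^{m+1}$, put $x(R)=(R_i-R_{i+1})_{i=1}^m$. On the open convex set $\mathcal D=\{R:x(R)\in\mathcal X\}$, define
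\[
\Psi(R)=\psi(x(R))+R_{m+1}.
\]
The partial derivatives of $\Psi$ are $v_j-v_{j-1}$ for $j=1,\dots,m+1$, where $v=\nabla\psi$, $v_0=0$ and $v_{m+1}=1$. Hence $\psi\in\mathcal C$ if and only if $\Psi$ is convex and increasing on $\mathcal D$. In particular, $\mathcal C$ is convex and closed under uniform limits. Its elements are $\sqrt m$-Lipschitz.

We construct two operators that preserve $\mathcal C$. One corresponds to the first-order part of (\ref{poisson}), and the other to the second-order part.

\subsection*{Step 2: The drift operator}

For $j=1,\dots,m+1$, let $B_j=\sum_{i<j\le l}P_{il}$, where $i$ and $l$ range over $0,\dots,m+1$. Then $B_j-B_{j+1}=H_j$ for $j\le m$, and $B_{m+1}=H_{m+1}$. Consider on $\mathcal D$ the differential equation $\dot R=B(x(R))$. Along a solution, $\dot x_i=H_i$, that is, $\dot\theta_i=\sin^2\theta_i\,\partial\log w/\partial\theta_i$ for $i=1,\dots,m$. So $w$ increases along the solution. Since $w$ vanishes on the boundary, $x$ stays in a compact subset of $\mathcal X$. The flow $R\mapsto R(t)$ is thus defined and smooth for all $t\ge0$.

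Each $B_j$ is convex in $R$ by Step 1. We claim that
\begin{equation}\label{coop}
\partial B_j/\partial R_l\ge0\qquad\text{for }l\ne j .
\end{equation}
We have $\partial/\partial R_l=\partial_l-\partial_{l-1}$, where $\partial_0$ and $\partial_{m+1}$ are read as zero. Differentiating (\ref{cot}) gives
\begin{align*}
\partial_lB_j&=\beta\sum_{i\ge j}\frac{1+x_i^2}{(x_i-x_l)^2}+\frac{\gamma_j1\{l=j-1\}}{s_j^2(1+x_l^2)},&&1\le l<j,\\
\partial_lB_j&=-\beta\sum_{i<j}\frac{1+x_i^2}{(x_l-x_i)^2}-\frac{\gamma_j1\{l=j\}}{s_j^2(1+x_l^2)},&&j\le l\le m .
\end{align*}
The first expression is nonnegative and increasing in $l$, which proves (\ref{coop}) for $l<j$. The second is nonpositive and increasing in $l$, which proves (\ref{coop}) for $l>j$.

Let $U$ and $Y$ be the first and second derivatives of $R(t)$ as the initial point moves along a line. They solve
\[
\dot U=(\nabla B)U,\qquad\dot Y=(\nabla B)Y+\nabla^2B[U,U],\qquad Y(0)=0 .
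\]
By (\ref{coop}), the transition matrices of the linear equation $\dot U=(\nabla B)U$ have nonnegative entries. So $U(0)\ge0$ implies $U(t)\ge0$. By convexity, $\nabla^2B[U,U]\ge0$ in every direction, and variation of constants gives $Y(t)\ge0$. Each coordinate of $R(t)$ is therefore a convex increasing function of the initial point.

For $\tau>0$, write $x(t)$ for the solution of $\dot x_i=H_i$ started at $x$, and define
\[
\mathcal A_\tau\psi(x)=\psi(x(\tau))+\int_0^\tau H_{m+1}(x(t))\,dt .
\]
Then $\mathcal A_\tau\psi(x(R))+R_{m+1}=\Psi(R(\tau))$. If $\psi\in\mathcal C$, the right-hand side is convex and increasing in $R$. Hence $\mathcal A_\tau$ maps $\mathcal C$ into $\mathcal C$. It is nonexpansive in the supremum norm.

\subsection*{Step 3: The noise operator}

For $\psi\in\mathcal C$ and $v\in\mathcal K$, let $\psi^*(v)=\sup_{x\in\mathcal X}[v'x-\psi(x)]$. Define on $\R^m$
\[
\bar\psi(x)=\sup_{v\in\mathcal K}\ \max_{\varpi}\Big[\sum_iv_ix_{\varpi(i)}-\psi^*(v)\Big],
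\]
where $\varpi$ runs over the permutations of $1,\dots,m$. This function is finite, convex and symmetric, and its slopes in each coordinate lie in $[0,1]$. On $\mathcal X$, the identity permutation attains the maximum, by the rearrangement inequality. Since $\psi$ has a subgradient in $\mathcal K$ at every point, it follows that $\bar\psi=\psi$ on $\mathcal X$. The map $\psi\mapsto\bar\psi$ is nonexpansive in the supremum norm.

Let $\xi_i,\zeta_i$ be independent uniform random signs. For $h=\sqrt{2\tau}<1$, define
\[
\mathcal B_\tau\psi(x)=E\Big[\bar\psi\Big(\big((1+h\xi_i)x_i+h\zeta_i\big)_{i=1}^m\Big)\Big],\qquad x\in\R^m .
\]
The random map is affine in $x$, so $\mathcal B_\tau\psi$ is convex. It is symmetric because the pairs $(\xi_i,\zeta_i)$ are i.i.d. Its slopes lie in $[0,1]$, because $1+h\xi_i$ is positive with mean one. Finally, let $v$ be the gradient of a symmetric convex function at a point with $x_i<x_{i+1}$. The subgradient inequality, applied to the point with these two coordinates exchanged, reads $(v_i-v_{i+1})(x_{i+1}-x_i)\le0$. So $v_i\le v_{i+1}$. Hence $\mathcal B_\tau$, followed by restriction to $\mathcal X$, maps $\mathcal C$ into $\mathcal C$. It is also nonexpansive.

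\subsection*{Step 4: A fixed point and its limit}

Fix $x^\circ\in\mathcal X$. By the Arzel\`a--Ascoli theorem, the convex set $\mathcal C_0=\{\psi\in\mathcal C:\psi(x^\circ)=0\}$ is compact in the supremum norm. It contains the zero function. Consider the map that sends $\psi$ to $\frac12(\mathcal A_\tau\psi+\mathcal B_\tau\psi)$ minus the value of this function at $x^\circ$. It is continuous from $\mathcal C_0$ to itself. Schauder's theorem gives $\psi_\tau\in\mathcal C_0$ and a constant $\chi_\tau$ such that
\begin{equation}\label{fixed}
\frac{\mathcal B_\tau\psi_\tau-\psi_\tau}{\tau}+\frac{\mathcal A_\tau\psi_\tau-\psi_\tau}{\tau}=\chi_\tau\qquad\text{on }\mathcal X .
\end{equation}
Choose a sequence $\tau\to0$ along which $\psi_\tau$ converges uniformly to some $\psi\in\mathcal C_0$.

Let $\varphi$ be smooth with compact support in $\mathcal X$. For small $\tau$, the maps in Steps 2 and 3 are diffeomorphisms from a neighborhood of the support of $\varphi$ into a fixed compact subset of $\mathcal X$, where $\bar\psi_\tau=\psi_\tau$. Change variables, and expand the image of the density $\varphi$ under these maps. The increments $h(\xi_ix_i+\zeta_i)$ are independent, with mean zero and variance $2\tau(1+x_i^2)$. We obtain
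\begin{align*}
\int\varphi\,\mathcal B_\tau\psi_\tau\,dx&=\int\psi_\tau\Big[\varphi+\tau\sum_i\partial_i^2\big((1+x_i^2)\varphi\big)\Big]dx+o(\tau),\\
\int\varphi\,\mathcal A_\tau\psi_\tau\,dx&=\int\psi_\tau\Big[\varphi-\tau\sum_i\partial_i(H_i\varphi)\Big]dx+\tau\int\varphi H_{m+1}\,dx+o(\tau).
\end{align*}
The remainders use only the smoothness of $\varphi$ and the uniform bound on $\psi_\tau$. Testing (\ref{fixed}) against one $\varphi$ with unit integral shows that $\chi_\tau$ converges to some $\chi$. Testing it against all $\varphi$ gives (\ref{poisson}). As $\psi$ is Lipschitz, we may integrate by parts once. With $v=\nabla\psi\in\mathcal K$, we get
\begin{equation}\label{weak}
\int_{\mathcal X}\Big\{\sum_iv_i\Big[H_i\varphi-\partial_i\big((1+x_i^2)\varphi\big)\Big]+H_{m+1}\varphi\Big\}dx=\chi\int_{\mathcal X}\varphi\,dx .
\end{equation}

Let $g$ be smooth with compact support in $\Theta$, and take $\varphi=gw/\prod_{j=1}^m(1+x_j^2)$. Then $\varphi\,dx=gw\,d\theta$, and
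\[
\partial_i\big((1+x_i^2)\varphi\big)\,dx=\frac{\partial(gw)}{\partial\theta_i}\,d\theta=\Big(\frac{\partial g}{\partial\theta_i}+H_ig\Big)w\,d\theta .
\]
So (\ref{weak}) is exactly (\ref{transport}).

For a general smooth $g$, multiply it by a compactly supported cutoff with values in $[0,1]$. Choose the cutoff equal to one at distance more than $\epsilon$ from the boundary, with gradient $O(1/\epsilon)$. The boundary layer has volume $O(\epsilon)$. On it, $w=O(\epsilon^\beta)$ and $v$ is bounded. The term containing the gradient of the cutoff is therefore $O(\epsilon^\beta)$, and the other terms converge by dominated convergence as $\epsilon\to0$. This proves Lemma \ref{field}, and with it Theorem \ref{one}. \qed

\end{document}
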